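# Towards a Sharp Criterion for When Mixup Fits the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup replaces training examples by random convex combinations of examples and of their labels. It is known to minimize the original risk on a finite dataset when no point lies on a segment with an endpoint in another class. In this paper, we extend this guarantee to all distributions and determine when its hypothesis can be dropped. Let the classes be generic $d$-dimensional manifolds in $\mathbb R^n$ and let the mixing weight be $\mathrm{Beta}(\alpha,\alpha)$. If $n>d+\min(\alpha,d/2)$, Mixup minimizes the original risk even when every point of a class violates the hypothesis. If the inequality is reversed, it fits almost none of the violating points. We also settle equality, where tangent spaces and curvature decide the outcome, and show that without smoothness the sharp threshold is $d+\min(\alpha,d)$. For generalization, we prove that the manifold criterion also governs binary Lipschitz minimizers, and we give margin bounds at test points from a finite sample.

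## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on points drawn from the segments between examples. Such a segment may pass through a third example and give it a conflicting label. Guo et al. (2019) named this *manifold intrusion* and proposed it as a cause of underfitting.

Chidambaram et al. (2022) showed that Mixup succeeds when there is no intrusion. They derived a closed form for the Mixup-optimal classifier and proved a margin theorem for finite datasets: a point is assigned to class $i$ if every segment through it favors class $i$ (their Theorem 3.2). As a consequence, the optimal classifier is correct and continuous at the points of a finite dataset without intrusion (their Theorem 2.10).

For classes with infinite support, intrusion can be unavoidable. If one class surrounds another, then every point of the inner class is intruded, and small perturbations do not change this. We ask what Mixup learns at such points.

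**Main Contributions and Related Work.** In Section 2, we first remove finiteness from the two results above. Our main result, Theorem 2.6, then replaces their sufficient condition by a necessary and sufficient one at almost every point of generic smooth data, with the exact convergence exponent at intruded points. Theorem 2.9 gives the sharp threshold for classes that need not be smooth. In Section 3, we pass to Lipschitz classifiers and finite samples. The earlier margin theorem concerns points on segments between training examples, whereas ours covers a full ball around a fresh test point.

Later work on intrusion has studied its harms and how to avoid them. Sohn et al. (2022) show on a three-point example that it reduces the margin. Liu et al. (2023) and Bouniot et al. (2025) bound from below the label noise that Mixup creates, and Baena et al. (2022) down-weight distant pairs to limit it. Oh and Yun (2023) analyze linear models on Gaussian classes, which we do not treat. To our knowledge, no previous work gives a dimension threshold or a necessary and sufficient condition for Mixup to fit continuous data.

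Some of our tools come from fractal geometry. We describe generic data by random polynomial perturbations, following Sauer et al. (1991). Barański et al. (2022) used such perturbations to control averages over small balls at almost every point, in the context of time-delay prediction. Our non-smooth example uses randomly translated Cantor sets, as in Jordan et al. (2007), and an expected-density argument in the style of Peres and Solomyak (1996).

## 2 Mixup and Minimization of the Original Risk

Section 2.1 fixes notation and Section 2.2 treats points that are not intruded. Section 2.3 gives the criterion for intruded points, which we apply to a failure case in Section 2.4. Section 2.5 drops smoothness.

### 2.1 Setup

The classes are disjoint nonempty compact sets $X_1,\dots,X_k\subset\mathbb R^n$, with $k\ge2$. The data distribution $\mu$ has support $X=\bigcup_jX_j$. We write $\Delta>0$ for the least distance between two classes, $y(s)\in\mathbb R^k$ for the one-hot label of $s\in X$, and $B_\epsilon(x)$ for an open ball. A classifier $g$ maps $\mathbb R^n$ to the probability simplex. Its *original risk* is $-\sum_j\int_{X_j}\log g^j\,d\mu$.

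**Mixup.** Draw $S,T\sim\mu$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ independently, and put
$$Z=\lambda S+(1-\lambda)T,\qquad Y=\lambda y(S)+(1-\lambda)y(T).$$
The Mixup loss is $J_{mix}(g)=-\mathbb E\sum_jY^j\log g^j(Z)$. The best constant prediction on $B_\epsilon(x)$ is
$$h_\epsilon(x)=\mathbb E[\,Y\mid Z\in B_\epsilon(x)\,],$$
and the *Mixup-optimal classifier* is $h=\lim_{\epsilon\to0}h_\epsilon$, wherever the limit exists.

**Definition 2.1.** Mixup *fits* $x\in X_i$ if $h^i_\epsilon(x)\to1$ as $\epsilon\to0$. It *minimizes the original risk* if it fits $\mu$-almost every point. A point $x\in X_i$ is *intruded* if $x=\lambda s+(1-\lambda)t$ for some $s\in X$, $t\in X\setminus X_i$ and $0<\lambda<1$.

**Relation to Prior Work.** The function $h_\epsilon$ is the closed form in Lemma 2.3 of Chidambaram et al. (2022), written as a conditional expectation. Their no-collinearity hypothesis (Assumption 2.9, read with $0<\lambda<1$) says that no point is intruded.

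### 2.2 Data Without Intrusion

For $x\in\mathbb R^n$, let $\Lambda(x)$ be the set of labels that segments give to $x$:
$$\Lambda(x)=\{\lambda y(s)+(1-\lambda)y(t):\ s,t\in X,\ \lambda\in[0,1],\ \lambda s+(1-\lambda)t=x\}.$$

**Proposition 2.2.** For any $\mu$ and any mixing distribution, every limit point of $h_\epsilon(x')$ as $(x',\epsilon)\to(x,0)$ lies in the convex hull of $\Lambda(x)$. In particular, Mixup fits every data point that is not intruded, and $h$, on its domain, is continuous there.

**Proof Sketch.** By compactness, mixtures near $x$ have labels near $\Lambda(x)$.

The hypothesis of Theorem 3.2 of Chidambaram et al. forces every label in $\Lambda(x)$ to have $i$-th coordinate at least $1-\delta$, for some $\delta<1/2$. Proposition 2.2 therefore extends the classification statement of that theorem, and all of their Theorem 2.10, to arbitrary distributions.

### 2.3 Necessary and Sufficient Conditions on Smooth Data

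At an intruded point the labels in $\Lambda(x)$ disagree, so the outcome depends on how much mass each one carries.

**Assumption 2.3.** Each $X_j$ is a compact $C^\infty$ submanifold without boundary, of dimension between $1$ and $n-1$, on which $\mu$ has a continuous positive density.

Fix $x\in X_i$. Let $\mathcal T$ be the tangent space at $x$, and let $P$ and $P^\perp$ be the orthogonal projections onto $\mathcal T$ and $\mathcal T^\perp$. Near $x$, the data form a graph
$$\{x+u+\varphi(u):u\in\mathcal T\},\qquad \varphi(u)=q(u)+O(|u|^3)\in\mathcal T^\perp .$$
The quadratic map $q$ is half the second fundamental form. A vector $u\neq0$ with $q(u)=0$ is an *asymptotic direction*. Recall that $0$ is a *regular value* of a map if its differential is onto at each of its zeros.

**Definition 2.4.** The point $x$ is in *general position* if $0$ is a regular value of each of these maps:

- (G1) $(s,t,\lambda)\mapsto\lambda s+(1-\lambda)t-x$, from $(X\setminus\{x\})^2\times(0,1)$ to $\mathbb R^n$;
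- (G2) $t\mapsto P^\perp(t-x)$, from $X\setminus\{x\}$ to $\mathcal T^\perp$;
- (G3) $q$, from $\mathcal T\setminus\{0\}$ to $\mathcal T^\perp$.

General position allows intrusion, and it is typical in the following sense. Rescale $X$ into the closed unit ball. For $b\in\mathbb R^n$ with $|b|\le1/4$, the *bent data* are the images of the labeled data under
$$\Phi_b(x)=x+|x|^2b .$$
This normalization and this range of $b$ are understood whenever we bend the data.

**Proposition 2.5.** Under Assumption 2.3, for Lebesgue-almost every $b$, almost every point of the bent data is in general position.

**Proof Sketch.** For fixed $x$, each condition says that a vector determined by $b$ is a regular value of a fixed map, so Sard's theorem applies.

We can now state our main result.

**Theorem 2.6.** Under Assumption 2.3, let $x\in X_i$ be intruded and in general position. Put
$$d=\dim X_i,\qquad c=n-d,\qquad \kappa=\min(\alpha,d/2).$$

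- (a) If $c>\kappa$, or if $c=\alpha=d/2$, then Mixup fits $x$.
- (b) If $c<\kappa$, then Mixup does not fit $x$.
- (c) If $c=\alpha<d/2$, then Mixup fits $x$ if and only if $x+\mathcal T$ contains a point of $X$ other than $x$.
- (d) If $c=d/2<\alpha$, then Mixup fits $x$ if and only if there is an asymptotic direction at $x$.

When Mixup does not fit $x$, we have $\limsup_{\epsilon\to0}h^i_\epsilon(x)<1$. In all cases,
$$1-h^i_\epsilon(x)=\epsilon^{\,\min(c,\alpha+1)-\min(c,\kappa)+o(1)}.\tag{1}$$

**Proof Sketch.** Intruding segments put mass of order $\epsilon^n$ in $B_\epsilon(x)$. Two kinds of almost correctly labeled mixtures compete with them.

1. One endpoint is within $\epsilon$ of $x$ and has weight $1-O(\epsilon)$. These mixtures have mass $\epsilon^{d+\alpha}$.
2. The segment is a chord of $X_i$ of length about $\sqrt\epsilon$, and so stays within $O(\epsilon)$ of $X_i$. These mixtures have mass $\epsilon^{3d/2}$.

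We show that all other mixtures change the total by at most a factor $\epsilon^{-o(1)}$. When $c=\kappa$, the conditions in (c) and (d) determine whether the correctly labeled mass gains a factor $\log(1/\epsilon)$.

The four cases cover all $(n,d,\alpha)$. Combined with Propositions 2.2 and 2.5, they give the following.

**Corollary 2.7.** Suppose Assumption 2.3 holds and all classes have dimension $d$. For almost every $b$, the bent data have these properties.

- If $n>d+\min(\alpha,d/2)$, Mixup minimizes the original risk.
- If $n<d+\min(\alpha,d/2)$, it does so if and only if the intruded points have measure zero.

Thus generic smooth data need no collinearity hypothesis when $n>3d/2$, whatever $\alpha$ is, or when $\alpha<1$, whatever the codimension is. Case (d) includes surfaces in $\mathbb R^3$ with $\alpha>1$. There, Mixup fits an intruded point in general position exactly when the Gaussian curvature at that point is negative.

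### 2.4 A Failure Case at Fixed $\alpha$

The failure case of Chidambaram et al. (their Theorem 2.7) chooses $\alpha$ after $\epsilon$, and it disappears as $\epsilon\to0$ with $\alpha$ fixed. Theorem 2.6 yields a failure that survives this limit, on the concentric spheres dataset of Gilmer et al. (2018).

**Proposition 2.8.** Let $X_1,X_2\subset\mathbb R^n$ be concentric spheres of radii $1$ and $R>1$, each carrying uniform mass $1/2$. For $n=2$, Mixup minimizes the original risk for every $\alpha$. For $n\ge3$, it does so if and only if $\alpha\le1$. If $n=3$ and $\alpha>1$, then $h^1$ is constant on $X_1$, and its value tends to $3/7$ as $R\downarrow1$.

**Proof Sketch.** Every inner point is intruded and in general position, with $c=1$. For $n=3$, the density of $Z$ is explicit.

For two close spheres in $\mathbb R^3$, the Mixup-optimal classifier is therefore perfect at $\alpha=1$ and misclassifies the whole inner class at $\alpha=2$.

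### 2.5 Conditions Without Smoothness

The exponent $d/2$ comes from short chords staying close to a smooth class. For general classes it must be replaced by $d$.

**Theorem 2.9.** Let $\mu$ be arbitrary and let $X_i$ have upper box dimension at most $d$. If
$$n>d+\min(\alpha,d),$$
then for almost every $b$, Mixup fits almost every class-$i$ point of the bent data.

Conversely, suppose $0<d<n<d+\min(\alpha,d)$. There is a two-class distribution, with $X_1$ of upper box dimension at most $d$, such that for almost every $b$, Mixup fits almost no class-$1$ point of the bent data.

**Proof Sketch.** After a random bend, the expected intruding mass is $O(\epsilon^n)$. The total mass is at least about $\epsilon^{d+\alpha}+\epsilon^{2d}$. For the converse, we take a random Cantor set inside a solid shell and show that the expected total mass is also $O(\epsilon^n)$.

## 3 Generalization Properties of Lipschitz Mixup Classifiers

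So far we have studied a pointwise limit under the full distribution. We now consider regular classifiers and finite training sets.

### 3.1 When Lipschitz Minimizers Fit the Data

For $k=2$, let $g_L$ be any minimizer of $J_{mix}$ among classifiers whose coordinates are $L$-Lipschitz. Minimizers exist by the Arzelà–Ascoli theorem and Fatou's lemma.

**Theorem 3.1.** Let $k=2$, and let $x\in X_i$ either be not intruded or satisfy the hypotheses of Theorem 2.6. If Mixup fits $x$, then $g^i_L(x)\to1$ as $L\to\infty$. Otherwise, there is $\eta>0$ such that $g_L^i(x)<1-\eta$ for every $L>0$.

**Proof Sketch.** The maximum or minimum of $g_L^i$ and a cone of slope $L$ centered at $x$ is again $L$-Lipschitz. The mass estimates behind Theorem 2.6 show when this change would lower the loss.

### 3.2 The Margin at Training and Test Points

Draw $N$ independent points from $\mu$, bend them with an independent uniform $b$, and apply Mixup to the resulting empirical distribution. We say that training *succeeds at* $x\in X_i$ if the whole ball $B_{1/(4L)}(\Phi_b(x))$ is assigned to class $i$ by $h_{1/(2L)}$ and, when $k=2$, also by every minimizer $g_L$.

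**Theorem 3.2.** Under Assumption 2.3, let $d=\dim X_i$ and let $(D,\gamma)$ be either $(d+\alpha,\ d)$ or $(3d/2,\ 3d/4)$. There is $C=C(\mu,\alpha)$ such that, for all $x\in X_i$ and $L,N\ge1$, training succeeds at $x$ except with probability at most
$$C L^{D-n}+C\exp\!\big(-N/(CL^{\gamma})\big).$$
If instead the training set consists of $x$ and $N-1$ independent points, the bound is $CL^{D-n}$ for every $N$.

**Proof Sketch.** The random bend bounds the intruding mass for any sample. We bound the correctly labeled mass from below by counting nearby points for the first pair $(D,\gamma)$, and short chords for the second.

Above the threshold, a Lipschitz constant independent of $N$ therefore achieves any prescribed positive expected training error.

The theorem also separates Mixup from empirical risk minimization (ERM). Let $k=2$, $n>3d/2$ and $L^{3d/4}\ll N\ll L^d$. The test error of every $g_L$ on class $i$ then tends to zero in probability. In contrast, consider $g^i(z)=\max(0,1-L\,\mathrm{dist}(z,\widehat X_i))$, where $\widehat X_i$ is the set of bent training points of class $i$. For large $L$, this is an $L$-Lipschitz minimizer of the empirical risk. It is correct on only an $O(N/L^d)$ fraction of class $i$.

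## 4 Conclusion

For generic smooth data, we have determined at almost every point whether Mixup fits it. Collinearity is harmless when the codimension exceeds $\min(\alpha,d/2)$ and prevents an exact fit when the codimension is smaller. We have not settled the equality case of Theorem 2.9, and our statements about Lipschitz minimizers are for two classes. All of the results concern minimizers of the loss, so the effect of training dynamics remains open.

## A Notation for the Proofs

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to positive constants that do not depend on the small scale $\epsilon$ or $r$. For a fixed $x\in X_i$, the total, mislabeled and intruding masses are
$$m(\epsilon)=\mathbb P(Z\in B_\epsilon(x)),\qquad w(\epsilon)=\mathbb E\big[(1-Y^i)\mathbf 1\{Z\in B_\epsilon(x)\}\big],$$
$$I_\eta(\epsilon)=\mathbb P(Z\in B_\epsilon(x),\ Y^i<1-\eta).$$
Since balls are convex, $m(\epsilon)\ge\mu(B_\epsilon(x))^2>0$. For every $\eta>0$,
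$$1-h^i_\epsilon(x)=\frac{w(\epsilon)}{m(\epsilon)}\le\eta+\frac{I_\eta(\epsilon)}{m(\epsilon)}.\tag{2}$$

**Bending.** For bent data, the three masses are taken at $\Phi_b(x)$. On the unit ball,
$$|\Phi_b(s)-\Phi_b(t)-(s-t)|\le|s-t|/2.\tag{3}$$
For a triple $(s,t,\lambda)$, put
$$U=\lambda s+(1-\lambda)t-x,\qquad Q=\lambda|s-x|^2+(1-\lambda)|t-x|^2,\qquad V=Q+2\langle x,U\rangle .$$
Expanding the squares gives
$$\lambda\Phi_b(s)+(1-\lambda)\Phi_b(t)-\Phi_b(x)=U+Vb.\tag{4}$$
By (3), this vector has norm at most $\frac32|s-x|+3(1-\lambda)$, and also at most $\frac32\max(|s-x|,|t-x|)$. Hence, for every $b$, the bent data satisfy
$$m(2r)\ \ge\ \mu(B_r(x))\,\max\big\{\mathbb P(1-\lambda\le r/6),\ \mu(B_r(x))\big\}.\tag{5}$$

## B Full Proofs for Section 2

### B.1 Proofs of Propositions 2.2 and 2.5

*Proof of Proposition 2.2.* The mixed point and the mixed label are continuous functions on the compact set $X\times X\times[0,1]$. Fix $\tau>0$. There is $r>0$ such that every mixture in $B_r(x)$ has its label within $\tau$ of $\Lambda(x)$. Otherwise, a convergent subsequence of counterexamples would give $x$ a label outside $\Lambda(x)$.

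If $|x'-x|+\epsilon\le r$, then $h_\epsilon(x')$, when defined, is an average of such labels. It is therefore within $\tau$ of the convex hull of $\Lambda(x)$. If $x\in X$ is not intruded, then $\Lambda(x)=\{y(x)\}$, which gives the last claim. ∎

*Proof of Proposition 2.5.* By (3), $\Phi_b$ is an embedding, so the bent data satisfy Assumption 2.3. Fix $x$, and put $A=I+2bx^\top$ and $\beta=A^{-1}b=b/(1+2\langle x,b\rangle)$. Then
$$\Phi_b(t)-\Phi_b(x)=A\Psi(t),\qquad \Psi(t)=(t-x)+|t-x|^2\beta .$$
Invertible affine maps preserve general position, so it suffices to consider the point $0$ of $\Psi(X)$. Its tangent space is $\mathcal T$. Parametrized by the original data, the three maps of Definition 2.4 are
$$U+Q\beta,\qquad P^\perp(t-x)+|t-x|^2P^\perp\beta,\qquad q(u)+|u|^2P^\perp\beta .$$

Each has the form $F+f\beta'$, where $\beta'$ is $\beta$ or $P^\perp\beta$, and where the map $F$ and the scalar $f>0$ are smooth and independent of $b$. At a zero, the differential of $F+f\beta'$ is $f$ times that of $F/f$. So $0$ is a regular value exactly when $-\beta'$ is a regular value of $F/f$.

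Sard's theorem states that the critical values of a $C^\infty$ map have measure zero. Hence all three conditions hold for almost every $\beta$. Since $b\mapsto\beta$ is a diffeomorphism onto its image, they hold for almost every $b$.

Finally, the exceptional pairs $(x,b)$ form a measurable set, being the projection of a $\sigma$-compact set of degenerate zeros. Fubini's theorem completes the proof. ∎

### B.2 Proof of Theorem 2.6

We use a uniform form of the submersion theorem, which we prove after the main argument.

**Lemma B.1.** Let $\sigma$ be a measure with continuous positive density on a smooth manifold. Let $F$ be a smooth map from that manifold to $\mathbb R^l$ with regular value $0$, and let $K$ be a compact set. There is $C$ such that every smooth $\tilde F$ sufficiently $C^1$-close to $F$ on a fixed neighborhood of $K$ has the following properties.

- (i) $\sigma(K\cap\{|\tilde F|\le r\})\le C\min(1,r^l)$ for all $r>0$.
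- (ii) If $F$ has no zero in $K$, then $|\tilde F|\ge1/C$ on $K$.
- (iii) If $F$ has a zero in the interior of $K$, then $\tilde F$ has a zero in $K$, and $\sigma(K\cap\{|\tilde F|\le r\})\ge r^l/C$ for $0<r\le1$.

*Proof of Theorem 2.6.* Translate so that $x=0$. By symmetry, we may give $S$ the larger weight and write
$$Z=\frac{S+\omega T}{1+\omega},\qquad Y=\frac{y(S)+\omega y(T)}{1+\omega}.$$
Here $S,T,\omega$ are independent, and $\omega\in(0,1]$ has density $\asymp\omega^{\alpha-1}$.

**Part I: Intruding mixtures.** Fix $\delta>0$. Suppose $|Z|<\epsilon\le\delta/4$ and $\omega|T|\ge\delta$. Then $|S|\ge\delta/2$, $|T|\ge\delta$ and $\omega\ge\delta/\operatorname{diam}X$. So $(S,T,1/(1+\omega))$ lies in a fixed compact subset of the domain of (G1), and Lemma B.1(i) gives
$$\mathbb P(|Z|<\epsilon,\ \omega|T|\ge\delta)\lesssim\epsilon^n.\tag{6}$$

Now suppose $|Z|<\epsilon$ and $Y^i<1-\eta$. If $S\notin X_i$, then $\omega|T|\ge\Delta-2\epsilon$. If $S\in X_i$, then $T\notin X_i$ and $\omega>\eta$, so $\omega|T|\ge\eta\Delta$. Thus (6) bounds $I_\eta$.

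Since $x$ is intruded, the map (G1) has a zero near which $1-Y^i$ is bounded below. Applying Lemma B.1(iii) there bounds $w$ from below. For each $\eta>0$, we obtain
$$I_\eta(\epsilon)\lesssim\epsilon^n,\qquad m(\epsilon)\ge w(\epsilon)\gtrsim\epsilon^n.\tag{7}$$
By (2), it suffices to prove the following dichotomy:
$$m(\epsilon)/\epsilon^n\to\infty\ \text{ where a fit is claimed},\qquad m(\epsilon)\lesssim\epsilon^n\ \text{ in the other cases}.\tag{8}$$

**Part II: Integrating out the heavier endpoint.** Let $W=\{u+\varphi(u):|u|<\rho_0\}\subset X_i$ be a neighborhood of $0$ in $X$ on which $\|D\varphi\|\le1$. Take $\delta<\rho_0/2$ with $X\cap B_{2\delta}(0)\subset W$. In Parts III and IV we shrink first $\rho_0$ and then $\delta$.

For $\omega|t|<\delta$, define
$$u_*=-\omega Pt,\qquad F_\omega(t)=P^\perp t+\omega^{-1}\varphi(-\omega Pt).$$
Condition on such a value of $(\omega,T)$. If $|Z|<\epsilon\le\delta/4$, then $|S|<2\delta$, so $S\in W$. For $S=u+\varphi(u)$ we have the orthogonal decomposition
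$$S+\omega T=(u-u_*)+\big(\varphi(u)-\varphi(u_*)+\omega F_\omega(T)\big).$$
Therefore $|Z|<\epsilon$ implies $|u-u_*|\le2\epsilon$ and $\omega|F_\omega(T)|\le4\epsilon$. Conversely, $|u-u_*|\le\epsilon/4$ and $\omega|F_\omega(T)|\le\epsilon/4$ together imply $|Z|<\epsilon$.

Both conditions on $u$ have probability $\asymp\epsilon^d$. Setting
$$p(r)=\mathbb P\big(\omega|T|<\delta,\ \omega|F_\omega(T)|\le r\big)$$
and using (6), we get
$$\epsilon^dp(\epsilon/4)\lesssim m(\epsilon)\lesssim\epsilon^dp(4\epsilon)+\epsilon^n.\tag{9}$$
Split $p=p_{\rm near}+p_{\rm far}$ according to whether $T\in W$ or $T\notin W$.

**Part III: The lighter endpoint is near $x$.** Write $T=\rho v+\varphi(\rho v)$, with $v$ in the unit sphere of $\mathcal T$. The pair $(\rho,v)$ has density $\asymp\rho^{d-1}$. By Taylor's formula, $\varphi(\rho v)=\rho^2\psi(\rho,v)$ for $|\rho|<\rho_0$, where $\psi$ is smooth and $\psi(0,v)=q(v)$. Hence
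$$F_\omega(T)=(1+\omega)\rho^2H_{\omega,\rho}(v),\qquad H_{\omega,\rho}(v)=\frac{\psi(\rho,v)+\omega\psi(-\omega\rho,v)}{1+\omega}.$$

As $\rho\to0$, we have $H_{\omega,\rho}\to q$ in $C^1$ on the sphere, uniformly in $\omega\in[0,1]$. The radial derivative of $q$ vanishes at its zeros, so (G3) makes $0$ a regular value of $q$ on the sphere. Choose $\rho_0$ small enough that Lemma B.1, with $l=c$, applies to all the maps $H_{\omega,\rho}$.

Define
$$\Theta(r)=\int_0^1\!\!\int_0^1\omega^{\alpha-1}\rho^{d-1}\mathbf 1\{\omega\rho^2\le r\}\,d\rho\,d\omega=\frac1d\int_0^1\omega^{\alpha-1}\min\big(1,(r/\omega)^{d/2}\big)\,d\omega .$$
Then $\Theta(r)\asymp r^\kappa$ if $\alpha\ne d/2$, and $\Theta(r)\asymp r^\kappa\log(1/r)$ if $\alpha=d/2$.

The maps $H_{\omega,\rho}$ are uniformly bounded, and $\rho<\delta/2$ implies $\omega|T|<\delta$. Consequently,
$$p(r)\gtrsim\Theta(r).\tag{10}$$
Lemma B.1(i), with the inequality $\min(1,a^c)\le a^\tau$ for $0<\tau\le c$, gives
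$$p_{\rm near}(r)\lesssim r^\tau\!\int_0^1\!\!\int_0^1\omega^{\alpha-1-\tau}\rho^{d-1-2\tau}\,d\rho\,d\omega\lesssim r^\tau\qquad(0<\tau\le c,\ \tau<\kappa).\tag{11}$$
If there is no asymptotic direction, Lemma B.1(ii) gives
$$p_{\rm near}(r)\lesssim\Theta(r).\tag{12}$$
If there is one and $c=d/2$, we restrict to $\omega\ge1/2$, and Lemma B.1(iii) gives
$$p(r)\gtrsim\int_{\sqrt r}^{\delta/2}\rho^{d-1}(r/\rho^2)^c\,d\rho\asymp r^c\log(1/r).\tag{13}$$

**Part IV: The lighter endpoint is away from $x$.** For small $\omega$, the formula for $F_\omega$ makes sense on all of $X$. Since $\varphi(0)=0$ and $D\varphi(0)=0$, we have $F_\omega\to P^\perp$ in $C^1(X)$ as $\omega\to0$.

On the compact set $X\setminus W$, the constraint $\omega|t|<\delta$ forces $\omega<\delta/\operatorname{dist}(0,X\setminus W)$. By (G2), we can choose $\delta$ so that Lemma B.1 applies on this set to all these $F_\omega$. Part (i) gives
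$$p_{\rm far}(r)\lesssim\int_0^1\omega^{\alpha-1}\min\big(1,(r/\omega)^c\big)\,d\omega\lesssim r^\tau\qquad(0<\tau\le c,\ \tau<\alpha).\tag{14}$$
If $\mathcal T\cap X=\{0\}$, part (ii) gives
$$p_{\rm far}(r)\le\mathbb P(\omega\le Cr)\lesssim r^\alpha.\tag{15}$$
Suppose instead that $\mathcal T$ contains a point $t_0\in X\setminus\{0\}$ and that $c=\alpha$. Apply part (iii) on a compact neighborhood of $t_0$ in $X\setminus\{0\}$. For a small constant $\omega_0<\delta/\operatorname{diam}X$, this gives
$$p(r)\gtrsim\int_r^{\omega_0}\omega^{\alpha-1}(r/\omega)^c\,d\omega\asymp r^c\log(1/r).\tag{16}$$

**Part V: The four cases.** By (9), we obtain (8) by comparing $p(r)$ with $r^c$.

(a) Here $\Theta(r)/r^c\to\infty$, so (10) gives $p(r)/r^c\to\infty$.

(b) We may take $\tau=c$ in (11) and (14), so $p(r)\lesssim r^c$.

(c) If $\mathcal T\cap X\ne\{0\}$, use (16). Otherwise there is no asymptotic direction. Indeed, if there were one, Lemma B.1(iii) would give a zero $v$ of $H_{0,\rho}$ for small $\rho>0$. Then $\varphi(\rho v)=0$, so $\rho v\in\mathcal T\cap X$. Hence (12) and (15) both apply, and $p(r)\lesssim r^c$.

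(d) If there is an asymptotic direction, use (13). Otherwise (12), together with (14) for $\tau=c$, gives $p(r)\lesssim r^c$.

**Part VI: The rate.** Combining (7), (9), (10), (11) and (14) gives $m(\epsilon)=\epsilon^{d+\min(c,\kappa)+o(1)}$.

For the mixtures of Part II we have $1-Y^i\le\omega\mathbf 1\{T\notin W\}$. The arguments for (9) and (14) therefore give
$$w(\epsilon)\lesssim\epsilon^n+\epsilon^d\int_0^1\omega^{\alpha}\min\big(1,(\epsilon/\omega)^c\big)\,d\omega\lesssim\epsilon^{d+\tau}\qquad\big(0<\tau<\min(c,\alpha+1)\big).$$
In the other direction, $w(\epsilon)\gtrsim\epsilon^n$ by (7). Also, the event $\{|S|<\epsilon/2,\ T\notin X_i,\ \omega<\epsilon/(2\operatorname{diam}X)\}$ contributes $\gtrsim\epsilon^{d+\alpha+1}$ to $w(\epsilon)$. So $w(\epsilon)=\epsilon^{d+\min(c,\alpha+1)+o(1)}$, and (1) follows from (2). ∎

#### B.2.1 Proof of Supporting Lemma

*Proof of Lemma B.1.* Part (ii) follows from compactness. Near a zero of $F$, choose coordinates $(a,a')$, ranging over a product of closed balls with $|a|\le r_0$, in which $F(a,a')=a$.

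For $\tilde F$ close to $F$, the map $a\mapsto a-\tilde F(a,a')$ is $\frac12$-Lipschitz and takes values of norm at most $r_0/2$. It has a fixed point $a_*=a_*(a')$ with $|a_*|\le r_0/2$, and
$$\tfrac12|a-a_*|\le|\tilde F(a,a')|\le\tfrac32|a-a_*|.$$
By Fubini's theorem, the set $\{|\tilde F|\le r\}$ has measure $\asymp\min(1,r^l)$ in this chart. Taking the chart inside $K$ proves (iii). For (i), cover the zeros of $F$ in $K$ by the interiors of finitely many charts, and apply (ii) to the rest of $K$. ∎

### B.3 Proof of Proposition 2.8

*Proof.* Outer points are extreme points of the convex hull of $X$, so they are not intruded and Mixup fits them. Every inner point $x$ is intruded. We check that it is in general position.

- A segment with $x$ in its interior has an endpoint on $X_2$, and it is transversal to $X_2$ there. Varying this endpoint and $\lambda$ gives (G1).
- The tangent hyperplane at $x$ meets $X_1$ only at $x$ and meets $X_2$ transversally. This gives (G2).
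- The form $q$ is definite. This gives (G3) and rules out asymptotic directions.

Now apply Theorem 2.6 with $c=1$ and $d=n-1$. Case (a) covers $n=2$, $\alpha<1$ and $(n,\alpha)=(3,1)$. For $\alpha=1$ and $n\ge4$, case (c) gives a fit. For $\alpha>1$, there is no fit, by (d) if $n=3$ and by (b) if $n\ge4$.

Let $n=3$ and $\alpha>1$, with the spheres centered at the origin. Condition on $\lambda$ and on the radii $a=|S|$ and $a'=|T|$. The cosine of the angle between $S$ and $T$ is uniform, so $|Z|^2$ is uniform on an interval of length $4\lambda(1-\lambda)aa'$. Thus $Z$ has density
$$\frac1{8\pi\lambda(1-\lambda)aa'|z|}\qquad\text{on the shell}\quad|\lambda a-(1-\lambda)a'|<|z|<\lambda a+(1-\lambda)a'.$$

For the class pair $(1,1)$, the point $x$ lies on the outer boundary of this shell, so asymptotically half of $B_\epsilon(x)$ counts. For the other three ordered pairs and fixed $\lambda$, it lies inside the shell once $R$ is close to $1$.

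Since $\mathbb E[1/(\lambda(1-\lambda))]<\infty$, dominated convergence applies, first as $\epsilon\to0$ and then as $R\downarrow1$. In the limit, the pairs $(1,1),(1,2),(2,1),(2,2)$ have relative weights $\frac12,1,1,1$. Their weighted mean class-$1$ labels are $1,\frac12,\frac12,0$. Hence $h^1(x)\to\frac{3/2}{7/2}=\frac37$. Rotational symmetry makes $h^1$ constant on $X_1$. ∎

### B.4 Proof of Theorem 2.9

The following lemma is also used in Appendix C.

**Lemma B.2.** Let $x\in X_i$, let the data follow any probability measure on $X$, and let $b$ be uniform on $\{|b|\le1/4\}$. For all $\epsilon,\eta>0$, the bent data satisfy
$$\mathbb E_b\,I_\eta(\epsilon)\le\big(12\epsilon/(\eta\Delta^2)\big)^n.$$

*Proof of Theorem 2.9.*

**Part I: Sufficiency.** Choose $d'>d$ and $\tau>0$ with $d'+\min(\alpha,d')<n-\tau$. For small $r$, cover $X_i$ by at most $r^{-(d+d')/2}$ sets of diameter less than $r$. Any of these sets that contains a point $x$ with $\mu(B_r(x))<r^{d'}$ has mass below $r^{d'}$. Such points of $X_i$ therefore have total mass at most $r^{(d'-d)/2}$.

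By the Borel–Cantelli lemma along $r=2^{-j}$, and by monotonicity, $\mu(B_r(x))\gtrsim r^{d'}$ for almost every $x\in X_i$. For these $x$, inequality (5) gives $m(\epsilon)\gtrsim\epsilon^{d'+\min(\alpha,d')}$.

Fix such an $x$ and a rational $\eta>0$. By Lemma B.2, the sum $\sum_j2^{j(n-\tau)}I_\eta(2^{-j})$ has finite mean. So $I_\eta(\epsilon)\lesssim\epsilon^{n-\tau}=o(m(\epsilon))$ for almost every $b$. The claim follows from (2) and Fubini's theorem.

**Part II: Sharpness.** Put $\ell=2^{-1/d}$. For each nonempty finite binary word $\nu$, draw $\xi_\nu$ independently and uniformly from $B_{(1-\ell)/2}(0)$. For an infinite binary word $\zeta$ with prefixes $\zeta|j$, set
$$s(\zeta)=\sum_{j\ge1}\ell^j\xi_{\zeta|j}.$$
Class $1$ is the law of $s(\zeta)$ for a uniformly random $\zeta$. Its support lies in the closed ball of radius $1/2$. It is covered by $2^j$ balls of radius $\ell^j$, so its upper box dimension is at most $d$. Class $2$ is uniform on the shell $\{3/4\le|z|\le1\}$. Each class has mass $1/2$.

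Fix $b$ and $\zeta$, and let $x=s(\zeta)$. The map $\Phi_b$ translates the sphere of radius $7/8$ by $\frac{49}{64}b$, and $\Phi_b(x)$ lies strictly inside the translated sphere. So $\Phi_b(x)$ is the midpoint of two interior points of the bent shell. For $\lambda$ near $1/2$ and one endpoint near the first of these points, the other endpoint may range over a ball of radius $\epsilon$ inside the bent shell while the mixture stays in $B_\epsilon(\Phi_b(x))$. Hence $w(\epsilon)\gtrsim\epsilon^n$ for every realization of $\xi$.

We next bound $\mathbb E_\xi\,m(\epsilon)$. Condition on $\lambda$, on the classes of $S$ and $T$, and on their words if they belong to class $1$. We attach to $S$ a scale $\sigma(S)$ and a random vector to be varied.

- If $S$ is in class $2$, put $\sigma(S)=1$ and vary $S$ itself.
- Otherwise, let $\nu$ be the shortest prefix of its word that is not a prefix of $\zeta$, which exists almost surely. Put $\sigma(S)=\ell^{|\nu|}$ and vary $\xi_\nu$.

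In both cases, the varied vector is independent of the remaining randomness and has bounded density. Changing it by $z$ moves $S$ by $\sigma(S)z$, moves $T$ by the same vector or not at all, and leaves $x$ fixed.

By (3), $\langle\Phi_b(s)-\Phi_b(s'),s-s'\rangle\ge|s-s'|^2/2$. So this change moves the vector (4) by at least $\lambda\sigma(S)|z|/2$. The conditional probability that (4) has norm below $\epsilon$ is therefore $\lesssim(\epsilon/(\lambda\sigma(S)))^n$. The same argument applies to $T$. Using symmetry to restrict to $\lambda\ge1/2$, we get, for any $a\in(0,n)$,
$$\mathbb E_\xi\,m(\epsilon)\lesssim\epsilon^n\ \mathbb E\big[\sigma(S)^{-(n-a)}\big]\ \mathbb E\big[\sigma(T)^{-a}\big]\ \mathbb E\big[(1-\lambda)^{-a}\big].$$

Within class $1$, the event $|\nu|=j$ has probability $2^{-j}$. So $\sigma(S)$ has finite negative moments of all orders below $d$. Choose $a$ with $n-d<a<\min(\alpha,d)$. All three expectations are then finite.

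By Fatou's lemma, $\liminf_j2^{jn}m(2^{-j})<\infty$ almost surely. By Fubini's theorem, we can fix $\xi$ so that this holds for almost every $(b,\zeta)$. For these pairs, $\limsup_{\epsilon\to0}w(\epsilon)/m(\epsilon)>0$, so Mixup does not fit $\Phi_b(x)$. ∎

#### B.4.1 Proof of Supporting Lemma

*Proof of Lemma B.2.* Fix a triple with $Y^i<1-\eta$. Then $Q\ge\eta\Delta^2$. By (4), it suffices to show that $\mathbb P_b(|U+Vb|<\epsilon)\le(12\epsilon/Q)^n$. This is trivial unless $\epsilon\le Q/4$ and the event is nonempty.

In that case $|U|\le\epsilon+|V|/4$, so
$$Q\le|V|+2|U|\le\tfrac32|V|+Q/2 .$$
Hence $|V|\ge Q/3$, and the event confines $b$ to a ball of radius $3\epsilon/Q$. This ball has probability at most $(12\epsilon/Q)^n$. ∎

## C Full Proofs for Section 3

Both theorems rest on the following lemma, which applies to any data distribution, including an empirical one.

**Lemma C.1.** Let $k=2$ and $0<\eta\le1/8$, and take the masses at any point $x$ with respect to a class $i$.

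- (i) If $I_\eta(1/L)<\eta^2m(\eta/L)$, then $g_L^i(x)>1-5\eta$.
- (ii) If $w(\eta/L)>20\eta\,m(4\eta/L)$, then $g_L^i(x)<1-\eta$.

### C.1 Proof of Theorem 3.1

*Proof.* If $x$ is not intruded, the proof of Proposition 2.2 gives $I_\eta(1/L)=0$ for large $L$. If $x$ is intruded and fitted, (7) and (8) give $I_\eta(1/L)/m(\eta/L)\to0$. In both cases, for each $\eta\le1/8$, Lemma C.1(i) applies once $L$ is large.

If $x$ is not fitted, (7) and (8) bound $w(\epsilon)/m(4\epsilon)$ below for small $\epsilon$. A positive lower bound then holds for all $\epsilon>0$, since $w$ is nondecreasing and $m\le1$. So for a small enough $\eta$, Lemma C.1(ii) applies for every $L$. ∎

### C.2 Proof of Theorem 3.2

*Proof.* Constants in this proof depend only on $\mu$ and $\alpha$. By enlarging $C$, we may assume that $L$ is large. Put $\eta=1/20$ and $r=\eta/(2L)$. All masses refer to the bent sample.

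**Part I: Reduction to a mass bound.** We claim that training succeeds whenever $I_\eta(1/L)<\eta^2m(2r)$. For $k=2$, Lemma C.1(i) gives $g_L^i(\Phi_b(x))>3/4$, so $g^i_L>1/2$ on the required ball. For any $k$ and any $x'$ in that ball,
$$B_{2r}(\Phi_b(x))\subset B_{1/(2L)}(x')\subset B_{1/L}(\Phi_b(x)).$$
As in (2), it follows that $1-h^i_{1/(2L)}(x')\le\eta+\eta^2<1/2$. This proves the claim.

Let $\hat m$ be any lower bound for $m(2r)$ that depends on the sample but not on $b$. By Lemma B.2 and Markov's inequality, the failure probability given the sample is at most
$$CL^{-n}/\hat m.\tag{17}$$

**Part II: The pair $(d+\alpha,d)$.** Let $N_r$ be the number of training points in $B_r(x)$, and let $p=\mu(B_r(x))\gtrsim r^d$. By (5) for the empirical measure, we may take $\hat m\asymp r^\alpha N_r/N$.

For a test point, Chernoff's bound gives $N_r\ge Np/2$ except with probability $e^{-Np/8}$. For a training point, $N_r-1$ is $\mathrm{Binomial}(N-1,p)$, so $\mathbb E[N/N_r]=(1-(1-p)^N)/p\le1/p$. Both bounds now follow from (17).

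**Part III: The pair $(3d/2,3d/4)$.** Define a symmetric kernel with values in $[0,1]$ by
$$\chi(s,t)=\mathbf 1\{s,t\in X_i\cap B_{\sqrt r}(x)\}\ \mathbb P_\lambda\big(\tfrac13\le\lambda\le\tfrac23,\ |U|\le r\big).$$
The triples counted here have $Q\le r$ and $|V|\le3r$, so $|U+Vb|<2r$ for every $b$. We may therefore take $\hat m=N^{-2}\sum_{j\ne j'}\chi(x_j,x_{j'})$, where $x_1,\dots,x_N$ is the sample before bending.

Let $\theta=\mathbb E\chi(S,T)$. We claim that
$$\theta\gtrsim r^{3d/2},\qquad\sup_t\mathbb E\chi(S,t)\lesssim r^d.\tag{18}$$
For the second bound, fixing $t$ and $\lambda$ confines $S$ to the part of $X_i$ in a ball of radius $3r$.

For the first, compactness gives graph charts of uniform size with $|\varphi(u)|\le C_0|u|^2$. Let $u$ and $v$ be the tangent coordinates of $S$ and $T$. Fix $0<a\le1/7$ with $18C_0a^2\le1$, and consider the event
$$\tfrac13\le\lambda\le\tfrac23,\qquad|v|\le a\sqrt r,\qquad|\lambda u+(1-\lambda)v|\le r/2 .$$
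It has probability $\gtrsim r^{d/2}r^d$. For small $r$ it implies $|u|\le3a\sqrt r$. Both endpoints then lie in $B_{\sqrt r}(x)$, and $|P^\perp U|\le9C_0a^2r\le r/2$. So $|U|\le r$, which proves (18).

Let $\bar\chi_M$ be the average of $\chi$ over pairs of distinct indices among $M\ge2$ independent points. Only overlapping pairs are correlated, so (18) gives
$$\frac{\operatorname{Var}\bar\chi_M}{\theta^2}\lesssim\frac{r^d}{M\theta}+\frac1{M^2\theta}\lesssim\frac{r^{-d/2}}{M}+\frac{r^{-3d/2}}{M^2}.$$
Take $M=\lceil C_1r^{-3d/4}\rceil$ with $C_1$ large. Chebyshev's inequality then gives $\mathbb P(\bar\chi_M\ge\theta/2)\ge1/2$.

Let $N'\in\{N,N-1\}$ be the number of independent training points, and suppose $N'\ge M$. Let $G$ be the fraction of their $M$-element subsets on which $\bar\chi_M\ge\theta/2$. Since $\bar\chi_{N'}$ is the average of $\bar\chi_M$ over all such subsets, $\bar\chi_{N'}\ge\theta G/2$.

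Hoeffding (1963, Section 5a) shows that a U-statistic $G$ of order $M$ on $N'$ independent, identically distributed points, with kernel in $[0,1]$, satisfies
$$\mathbb P(G\le\mathbb EG-t)\le\exp(-2\lfloor N'/M\rfloor t^2).$$
Taking $t=1/4$, we conclude that
$$\mathbb P\big(\hat m<r^{3d/2}/C\big)\le C\exp\big(-Nr^{3d/4}/C\big).\tag{19}$$
For $N'<M$, this holds trivially once $C$ is large. Together, (17) and (19) give the bound for a test point.

If $x$ is a training point, mixing it with itself has mass $N^{-2}$, so we may replace $\hat m$ by $\max(\hat m,N^{-2})$. Then (19) gives
$$\mathbb E[1/\hat m]\le Cr^{-3d/2}+CN^2\exp\big(-Nr^{3d/4}/C\big)\lesssim r^{-3d/2}$$
uniformly in $N$. Taking expectations in (17) finishes the proof. ∎

### C.3 Proof of Supporting Lemma

*Proof of Lemma C.1.* Write $g=g_L^i$. Predicting $p$ on a mixture with $Y^i=y$ costs $-y\log p-(1-y)\log(1-p)$. The loss of $g$ is finite, because a constant classifier achieves $\log2$.

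(i) Suppose $g(x)\le1-5\eta$, and let
$$\tilde g(z)=\max\{g(z),\ 1-\eta-L|z-x|\}.$$
This function is $L$-Lipschitz with values in $[0,1]$. It differs from $g$ only inside $B_{1/L}(x)$, at points where $g<\tilde g\le1-\eta$. So no mixture has its cost increased by more than $\log(1/\eta)$.

For $y\ge1-\eta$, the cost has derivative $-(y-p)/(p(1-p))\le0$ on $0<p\le1-\eta$, so it does not increase. This derivative is at most $-1/2$ when $p\le1-2\eta$. On $B_{\eta/L}(x)$ we have $g\le1-4\eta$ and $\tilde g\ge1-2\eta$, so there the cost falls by at least $\eta$.

Optimality of $g$ therefore gives
$$\eta\big(m(\eta/L)-I_\eta(1/L)\big)\le\log(1/\eta)\,I_\eta(1/L).$$
Since $\log(1/\eta)\le1/\eta-1$, this implies $\eta^2m(\eta/L)\le I_\eta(1/L)$, contrary to the hypothesis.

(ii) Suppose $g(x)\ge1-\eta$, and let
$$\tilde g(z)=\min\{g(z),\ 1-4\eta+L|z-x|\}.$$
This function is also admissible. It differs from $g$ only inside $B_{4\eta/L}(x)$, at points where $1-4\eta\le\tilde g<g$. There the term $-y\log p$ increases by at most $-\log(1-4\eta)\le8\eta$.

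The term $-(1-y)\log(1-p)$ never increases. On $B_{\eta/L}(x)$ we have $1-g\le2\eta$ and $1-\tilde g\ge3\eta$, so there it falls by at least $(1-y)\log(3/2)$. Optimality of $g$ gives
$$\log(3/2)\,w(\eta/L)\le8\eta\,m(4\eta/L).$$
Since $8/\log(3/2)<20$, this contradicts the hypothesis. ∎
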